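# The Exponential Price of Exactness in Time-Invariant Splitting for Distributed Difference of Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ agents, each holding the difference of two convex, $L$-Lipschitz, possibly nonsmooth functions. We study stable linear time-invariant splitting methods that evaluate each function once per iteration, through a proximal map or a subgradient. Their only tuned parameter is a constant step size, chosen below a threshold that is independent of the accuracy.

We prove that every such method that solves convex problems exactly has worst-case complexity $\exp((\pi+o(1))L/\varepsilon)$ for coming within a fixed small distance of an $\varepsilon$-critical point. This covers consensus ADMM and PG-EXTRA with linearized concave terms. The hard instances are polyhedral and have dimension polynomial in $L/\varepsilon$.

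A biased method in the same class can be exponentially faster. Consider distributed gradient descent on local Moreau envelopes, with envelope parameter proportional to the step size and a primitive doubly stochastic mixing matrix. It needs $O(\varepsilon^{-3})$ iterations if the matrix is symmetric, and $\exp((\pi+o(1))L/\varepsilon)$ iterations otherwise.

*Keywords:* distributed optimization, difference-of-convex (DC) functions, operator splitting, ADMM, Moreau envelope, directed graphs, lower bounds.

## I. Introduction

A network of $n$ agents must agree on a solution of

$$
\operatorname*{minimize}_{x\in\mathbb R^p}\ F(x)=\frac1n\sum_{i=1}^n\big(f_i(x)-g_i(x)\big),\tag{1}
$$

where the convex, possibly nonsmooth functions $f_i,g_i$ are known only to agent $i$. Khatana and Salapaka [1] replace each function by its Moreau envelope with parameter $\mu$, and alternate gradient steps with consensus over a directed graph. They seek two properties at once: convergence to a true stationary point at fixed parameters, and a polynomial iteration bound.

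For one agent both properties hold [2]. For several agents the construction is biased, because envelopes do not commute with averaging. Take $n=2$, $g_i=0$, $f_1(x)=x^2/2+x$ and $f_2(x)=-x$. The solution is $0$, whereas the smoothed problem has solution $\mu$ and its two proximal points average to $\mu$. Thus the correspondence in [1, Lemma 2] fails for $n\ge2$.

In convex optimization such a bias is removed by Douglas–Rachford splitting or ADMM [3], or by PG-EXTRA [4]. This article asks whether any method of that kind can remove the bias in (1) and keep a polynomial bound.

Standard analyses of Douglas–Rachford splitting and ADMM for nonconvex or DC problems assume that one split term has a Lipschitz gradient [5]–[7]. Examples of divergence or oscillation are known for particular schemes [8], [9]. The impossibility theorems in [10], [11] concern the memory needed to split monotone operators. The closest structural obstruction is that cycles of periodic projections onto three or more sets have no variational characterization [12]. None of these works determines the iteration complexity of splitting for (1).

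The problem itself is tractable. Polynomial bounds hold for centralized DC methods with inner loops or separately tuned time scales [13], [14]. They also hold for randomized decentralized methods that find Goldstein stationary points [15]; see [16] for oracle lower bounds. For plain subgradient iterations there are asymptotic results [17] and rates under semialgebraic structure [18].

The contributions are as follows. They concern the time-invariant methods of Definition 4, with step sizes below a fixed threshold.

**i)** For $n\ge2$, every method that is exact on convex quadratics needs $\exp((\pi-o(1))L/\varepsilon)$ iterations on Lipschitz DC problems (Theorem 1). This holds with exact proximal maps, any amount of memory, and any communication graph.

**ii)** Every method in the class succeeds within $\exp((\pi+o(1))L/\varepsilon)$ iterations at a suitable step size (Theorem 2). All exact methods therefore have the same leading exponent.

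**iii)** With primitive doubly stochastic weights and a fixed ratio of step size to $\mu$, the one-step mixing method of [1] has polynomial complexity if and only if the weights are symmetric (Theorem 3). Exact averaging is a symmetric case. Within the class, the bias in [1] is thus necessary for polynomial complexity.

Several tools come from earlier work. We use the feedback description of algorithms [19], Zames–Falb multipliers [20], and convex interpolation [21]. The sign condition in Lemma 3 is related to negative-imaginary systems [22], and the logarithm in Lemma 4 is that of triangular truncation [23]. The symmetric case of Theorem 3 uses the two-step Lyapunov function of [24]; compare also [25].

Section II defines the methods and proves supporting results. Section III determines the complexity. Section IV treats the method of [1], and Section V concludes.

### A. Definitions and Notations

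**Definition 1** (Moreau Envelope). For convex $\phi$, let $M_{\mu\phi}(x)=\min_y\{\phi(y)+\|y-x\|^2/(2\mu)\}$. The minimizer is $\operatorname{prox}_{\mu\phi}(x)$.

**Definition 2** (Criticality Residual). With $f=\frac1n\sum_i f_i$ and $g=\frac1n\sum_i g_i$, let

$$
\mathcal C_\delta(x)=\inf\{\|\xi-\xi'\|:\ \xi\in\partial f(y),\ \xi'\in\partial g(y'),\ \|y-x\|\le\delta,\ \|y'-x\|\le\delta\}.
$$

This is the near-criticality measure of [13], a relaxation of the approximate stationarity in [1].

**Definition 3** (Mixing Matrix). A mixing matrix is a primitive doubly stochastic matrix $P\in\mathbb R^{n\times n}$. Its powers converge geometrically to $P_\infty=\mathbf 1\mathbf 1^\top/n$.

The number of iterations is $K$, and $J=\ln K$. The imaginary unit is $\mathrm i$, and $e_j$ is a coordinate vector. Positive constants $c,C$ may change from line to line. They depend only on the method, including $n$, and never on $p$, $K$, the step size, or the functions.

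## II. Proposed Methodology

**Assumption 1.** All $f_i,g_i:\mathbb R^p\to\mathbb R$ are convex and $L$-Lipschitz, and $F(x^0)-\inf F\le\Delta$.

Set $\phi_i=f_i$, $\phi_{n+i}=g_i$, $\sigma_i=1/n$ and $\sigma_{n+i}=-1/n$. Then $F=\sum_{j=1}^{2n}\sigma_j\phi_j$ and $\sigma^\top\mathbf 1=0$.

### A. Time-Invariant Splitting Methods

**Definition 4** (Splitting Method). A splitting method is a sequence of real $2n\times2n$ matrices $E(r)$, $r\ge0$, with $\|E(r)\|\le C\varrho^r$ for some $\varrho\in(0,1)$. The matrix $E(0)$ has a nonnegative diagonal and is lower triangular in some ordering of the indices. A run with step size $\alpha>0$ satisfies

$$
w^k=\sum_j\sigma_jq_j^k,\qquad x^{k+1}=x^k-\alpha w^k,\qquad
y_j^k=x^k-\alpha\sum_{r=0}^k\sum_lE_{jl}(r)q_l^{k-r},\tag{2}
$$

together with $q_j^k\in\partial\phi_j(y_j^k)$.

In the triangular order, $q_j^k$ is obtained by one proximal evaluation if $E_{jj}(0)>0$, and by one subgradient evaluation otherwise. The decay of $E$ expresses stability of all internal modes other than the common point $x^k$. Under Assumption 1 it gives

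$$
\|y_j^k-x^k\|\le C\alpha L.\tag{3}
$$

Define

$$
\widehat E(z)=\sum_{r\ge0}E(r)z^{-r},\qquad H(z)=\frac{\mathbf 1\sigma^\top}{z-1}+\widehat E(z).
$$

**Definition 5** (Exact Method). A method is exact if $y_i^k$ converges to the minimizer for every $i\le n$ whenever all $g_i=0$ and the $f_i$ are convex quadratics with a strongly convex sum. By scaling, this property does not depend on $\alpha$.

**Definition 6** (Reciprocal Method). A method is reciprocal if the bilinear form $a^\top\operatorname{diag}(\sigma)\widehat E(1)a'$ is symmetric on the real subspace $\sigma^\perp$.

In the following examples, $w_i^k=q_i^k-q_{n+i}^k$, and subgradients with negative time index are zero.

*Consensus ADMM.* In Douglas–Rachford form, start from $z_i^0=x^0$, let $x^k=\frac1n\sum_i z_i^k$, take $q_{n+i}^k\in\partial g_i(x^k)$, and set

$$
y_i^k=\operatorname{prox}_{\alpha f_i}(2x^k-z_i^k+\alpha q_{n+i}^k),\qquad z_i^{k+1}=z_i^k+y_i^k-x^k.
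$$

Then $z_i^{k+1}=x^k-\alpha w_i^k$ and $y_i^k=x^k-\alpha(w_i^k-w_i^{k-1}+w^{k-1})$, which has the form (2). The method is exact [3].

*PG-EXTRA.* Let $P$ be a symmetric mixing matrix and linearize $g_i$ at $y_i^{k-1}$. Stack the $y_i^k$ and $w_i^k$ into $\mathbf y^k$ and $\mathbf w^k$. Starting from $y_i^{-1}=y_i^{-2}=x^0$, the recursion is

$$
\mathbf y^k=(I+P)\mathbf y^{k-1}-\tfrac12(I+P)\mathbf y^{k-2}-\alpha(\mathbf w^k-\mathbf w^{k-1}).
$$

The average of $\mathbf y^k$ is $x^{k+1}$. Each eigenvalue $\lambda<1$ of $P$ gives characteristic roots of modulus $\sqrt{(1+\lambda)/2}<1$, so Definition 4 applies. The method is exact [4].

*DDC-Mixing* [1]. Fix a mixing matrix $P$ and $\theta\in(0,1]$. With $\mu=\alpha/\theta$, $F_{i,\mu}=M_{\mu f_i}-M_{\mu g_i}$ and $x_i^0=x^0$, set

$$
x_i^{k+1}=\sum_lP_{il}\big(x_l^k-\alpha\nabla F_{l,\mu}(x_l^k)\big).\tag{4}
$$

For $j\in\{i,n+i\}$, put $q_j^k=\nabla M_{\mu\phi_j}(x_i^k)$. Definition 4 applies because

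$$
y_j^k=x_i^k-\mu q_j^k,\qquad x_i^k=x^k-\alpha\sum_{r=1}^k\sum_l(P^r-P_\infty)_{il}w_l^{k-r}.\tag{5}
$$

The choice $P=P_\infty$ is DDC-Consensus of [1] with zero consensus tolerance.

We measure a method by

$$
R_K(\alpha)=\sup\ \min_{0\le k<K}\mathcal C_\delta(x^k),
$$

where the supremum covers all dimensions, all instances satisfying Assumption 1, and all runs. By (3), measuring at the points $y_j^k$ instead changes $\delta$ by at most $C\alpha L$.

### B. Approach Roadmap and Supporting Results

Lemmas 2 and 3 show that exactness forces undamped oscillations once concave terms are present. Lemma 4 constructs a long trajectory along which the objective rises, but which slightly violates the convexity inequalities. In Theorem 1, oscillations in additional coordinates repair these violations. Lemmas 1 and 5 serve the upper bounds.

**Lemma 1.** Let Assumption 1 hold, and suppose $\|y_j^l-x\|\le\rho$ for all $j$ and all $l$ in a nonempty finite set $I$. Let $\bar u,\bar v$ be the averages of $q_i^l,q_{n+i}^l$ over $i\le n$ and $l\in I$. Then $\bar u,\bar v$ are $2L\rho$-subgradients of $f,g$ at $x$, and

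$$
\mathcal C_\delta(x)\le\|\bar u-\bar v\|+4L\rho/\delta.
$$

*Proof.* Moving the base point of a subgradient inequality by $\rho$ costs at most $2L\rho$. Averaging proves the first claim. The Brøndsted–Rockafellar theorem [26] states that an $\epsilon$-subgradient at $x$ is within $\epsilon/\delta$ of a subgradient at a point within $\delta$ of $x$. Apply it to $f$ and $g$. ∎

**Lemma 2** (Consequence of Exactness). Let $n\ge2$ and let the method be exact. Let $G$ be the principal submatrix of $H$ on the indices $1,2$. Then $d=\det G$ is analytic at $z=1$, and $d(1)>0$.

*Proof.* Take $\alpha=1$ and $x^0=0$, and let all functions except $f_1,f_2$ vanish.

First take $f_1(y)=y^2/2+y$ and $f_2(y)=y^2/2-y$. Exactness gives $q^k\to e_1-e_2$ and $y_1^k-y_2^k\to0$. By (2),

$$
(e_1-e_2)^\top\widehat E(1)(e_1-e_2)=0.
$$

The left side is $n$ times the residue of $d$ at $1$, where $d$ has at most a simple pole. So $d$ is analytic there.

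Next fix $t\in(0,1]$ and unit vectors $a_1,a_2\in\mathbb R^2$ with $\langle a_1,a_2\rangle=\sqrt{1-t}$. Take $f_i(y)=(\langle a_i,y\rangle-b_i)^2/(2\epsilon)$ with $\epsilon>0$, and write $q_i^k=\lambda_i^ka_i$. Exactness makes $\lambda^k$ bounded. Hence $\widehat\lambda(z)=\sum_k\lambda^kz^{-k}$ is analytic on $\mathcal D=\{|z|>1\}\cup\{\infty\}$, and

$$
\begin{pmatrix}\epsilon+G_{11}&\sqrt{1-t}\,G_{12}\\ \sqrt{1-t}\,G_{21}&\epsilon+G_{22}\end{pmatrix}\widehat\lambda=-\frac{z}{z-1}\,b.
$$

Since $b\in\mathbb R^2$ is arbitrary, the matrix is invertible throughout $\mathcal D$. As $\epsilon\downarrow0$, its determinant converges locally uniformly to $d+tG_{12}G_{21}$. This limit has a double pole at $1$, so it is not identically zero. By Hurwitz's theorem,

$$
d+tG_{12}G_{21}\ne0\quad\text{on }\mathcal D,\qquad 0<t\le1.\tag{6}
$$

Triangularity of $E(0)$ gives $G_{12}G_{21}=0$ at infinity. Thus $d(\infty)\ne0$, and we may write $d(z)=d_\nu(z-1)^\nu+\cdots$ with $\nu\ge0$ and real $d_\nu\ne0$.

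Substitute $z=1+t^{1/(\nu+2)}\zeta$. As $t\downarrow0$,

$$
t^{-1}(z-1)^2(d+tG_{12}G_{21})\longrightarrow d_\nu\zeta^{\nu+2}+n^{-2}
$$

locally uniformly in $\zeta$. If $\nu\ge1$, or if $\nu=0$ and $d_0<0$, the limit has a root with positive real part. Hurwitz's theorem would then contradict (6). Therefore $\nu=0$ and $d_0>0$. ∎

For $\omega\in(0,\pi)$ and $q=(q_1,\dots,q_{2n})$ with $q_j\in\mathbb C^m$, define

$$
y_j=-\sum_lH_{jl}(e^{\mathrm i\omega})q_l,\qquad \Pi_j(\omega,q)=q_j^*y_j.\tag{7}
$$

Thus $y$ is the amplitude of the response to the input $e^{\mathrm i\omega k}q$.

**Lemma 3** (Undamped Oscillations). Let $n\ge2$, and let the method be exact or not reciprocal. There are an integer $m$, a compact interval $\Omega\subset(0,\pi)$ of positive length, and a continuous map $q(\cdot)$ on $\Omega$ such that every $\Pi_j(\omega,q(\omega))$ is real and positive.

*Proof.* Let $\mathcal K\subset\mathbb C^{2n}$ be the set of limits $\lim_{\omega\downarrow0}\Pi(\omega,q(\omega))$, where $m$ is arbitrary and $q$ is continuous for small $\omega>0$. Concatenating coordinates adds the vectors $\Pi$, and scaling $q$ by $t>0$ scales $\Pi$ by $t^2$. Hence $\mathcal K$ is a convex cone.

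Let $a\in\mathbb C^{2n}$ satisfy $\sigma^\top a=0$. Put $s=e^{\mathrm i\omega}-1$ and $q=t\bar a-(ns/t)e_1$, with $m=1$. Then $y=\mathbf 1/t+O(t+\omega/t)$, so

$$
\Pi=a-(n\bar s/t^2)e_1+O\big((t+\omega/t)^2\big).
$$

Taking $t=\omega^{1/4}$ shows that $a\in\mathcal K$. Taking $a=0$ and $t=\sqrt{n\omega}$ shows that $\mathrm ie_1\in\mathcal K$.

We next find $a^-\in\mathcal K$ with $\operatorname{Im}\sigma^\top a^-<0$. For an exact method, take $q=\sqrt\omega\,(G_{22},-G_{21},0,\dots,0)$, evaluated at $e^{\mathrm i\omega}$. Then $y_1=-\sqrt\omega\,d$ and $y_2=0$. Consequently

$$
\Pi=-\omega\,\overline{G_{22}}\,d\,e_1\longrightarrow-\mathrm i\,d(1)e_1/n,
$$

and Lemma 2 gives the required sign.

For a method that is not reciprocal, choose real $a,a'\in\sigma^\perp$ on which symmetry fails, and take $q=a\pm\mathrm ia'$. Then $\sigma^\top\Pi\to-q^*\operatorname{diag}(\sigma)\widehat E(1)q$. For one of the two signs, its imaginary part is negative.

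Given $b\in\mathbb R^{2n}$, choose a nonnegative multiple $a$ of $\mathrm ie_1$ or of $a^-$ with $\operatorname{Im}\sigma^\top a=\sigma^\top b$. Since $\sigma^\top\mathbf 1=0$,

$$
a+\mathrm i(b-\operatorname{Im}a)+t\mathbf 1\in\mathcal K\qquad\text{for every real }t.
$$

So $\mathcal K$ contains a vector with imaginary part $b$ and entrywise positive real part.

Apply this to the vertices of a simplex in $\mathbb R^{2n}$ with $0$ in its interior, obtaining maps $q^{(0)},\dots,q^{(2n)}$. For all small $\omega$, the vectors $\Pi(\omega,q^{(r)}(\omega))$ have positive real parts, and their imaginary parts still form such a simplex. The barycentric coordinates $\lambda_r(\omega)$ of $0$ are positive and continuous. Concatenating the maps $\sqrt{\lambda_r}\,q^{(r)}$ proves the lemma. ∎

**Lemma 4** (An Ascending Trajectory). For large $K$ there are $\kappa=(1+o(1))J^{-1/2}$ and Euclidean vectors $u_k,v_k$, $0\le k<K$, with the following properties. Set $u_k=v_k=0$ for $k<0$, $x_k=-\sum_{l<k}(u_l-v_l)$, and $h=|k-l|$.

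1. $\|u_k\|,\|v_k\|\le\sqrt J/\pi+C$.
2. $\|u_k-u_l\|,\|v_k-v_l\|\le C\sqrt{\ln(2h)}$ for distinct integers $k,l<K$.
3. For $0\le k,l<K$, both $\kappa^2(l-k)-\langle u_k,x_l-x_k\rangle$ and $-\langle v_k,x_l-x_k\rangle$ are at least $\frac12J^{-3/2}h-2$.

*Proof.* Index matrices by $0,\dots,K-1$. Let $A$ be upper triangular, with $A_{kk}=\pi^2/6$ and $A_{kl}=-(l-k)^{-2}$ for $l>k$. Its inverse $\Gamma$ is upper triangular and Toeplitz, with entries $\gamma_{l-k}\ge0$ and $\gamma_0<1$.

The vectors $a=A^\top\mathbf 1$ and $a'=A\mathbf 1$ are positive, and $\sum_l a_l=\sum_{r\ge1}\min(r,K)/r^2\le S:=J+2$. Summing the first $h$ entries of $\Gamma^\top a=\mathbf 1$ gives

$$
\gamma_0+\dots+\gamma_{h-1}\ge h/S.\tag{8}
$$

The matrix $Q=A+A^\top$ is a weighted graph Laplacian plus $\operatorname{diag}(a+a')$. Therefore $Q\succeq\operatorname{diag}(a)\succ0$, $Q^{-1}$ is entrywise nonnegative, and $Q^{-1}(a+a')=\mathbf 1$. It follows that

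$$
a^\top Q^{-1}a\le S,\qquad 0\le Q^{-1}a\le\mathbf 1.\tag{9}
$$

Set $U=Q^{-1/2}$, $W=Q^{1/2}\Gamma$ and $V=U-W$, with columns $U_k,W_k,V_k$. Since $\Gamma^\top Q\Gamma=\Gamma+\Gamma^\top$,

$$
U^\top W=\Gamma,\qquad V^\top W=-\Gamma^\top,\qquad U^\top U=V^\top V=Q^{-1}.\tag{10}
$$

The Toeplitz symbol of $Q$ is $2\sum_{r\ge1}(1-\cos r\omega)/r^2=\pi|\omega|-\omega^2/2$ on $[-\pi,\pi]$. Let $b$ be a finitely supported sequence on $\mathbb Z$, and let $b'$ be its restriction to $\{0,\dots,K-1\}$. Parseval's identity and the Cauchy–Schwarz inequality give

$$
b'^\top Q^{-1}b'=\sup_{\xi\ne0}\frac{(b'^\top\xi)^2}{\xi^\top Q\xi}\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\widehat b(\omega)|^2}{\pi|\omega|-\omega^2/2}\,d\omega.
$$

For $b=e_k-K^{-1}\sum_{l=K}^{2K-1}e_l$, we have $|\widehat b|\le\min\{2K|\omega|,\,1+\pi/(K|\omega|)\}$, so the right side is at most $J/\pi^2+C$. For $b=e_k-e_l$, we have $|\widehat b|\le\min\{2,h|\omega|\}$, so it is at most $C\ln(2h)$. Hence $U_k,V_k$, extended by zero, have properties 1 and 2.

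Put $\eta=J^{-1/2}$ and $V_k'=V_k+\eta(U_k+V_k)$. Using (9), extend $Q^{-1/2}a$ by one extra coordinate to a vector $e$ with $\|e\|^2=S$. Extend the other vectors by zero. Then $\langle W_k,e\rangle=1$ and $|\langle V_k',e\rangle|\le2$.

Obtain $w_k$ from $W_k$ by dividing its component along $e$ by $\sqrt S$. Obtain $v_k$ from $V_k'$ by multiplying that component by $\sqrt S$. Set $u_k=v_k+w_k$ and $\kappa^2=S^{-1}-S^{-2}$. The vectors $u_k,v_k$ differ from $U_k,V_k$ by $O(1)$, so properties 1 and 2 persist. By (10),

$$
\begin{aligned}
\langle u_k,w_l\rangle+\kappa^2&=(1+\eta)\Gamma_{kl}-\eta\Gamma_{lk},\\
\langle v_k,w_l\rangle&=\eta\Gamma_{kl}-(1+\eta)\Gamma_{lk}.
\end{aligned}
$$

Both expressions are at least $\eta\gamma_{l-k}$ for $l>k$, at most $-\eta\gamma_{k-l}$ for $l<k$, and of modulus $\gamma_0$ for $l=k$. Summing over the steps between $k$ and $l$ and using (8) gives the lower bound $\eta h/S-2$. This proves property 3. ∎

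**Lemma 5** (A Multiplier Inequality). Let $N\ge3$, $h_0>0$, $\Theta=Nh_0$, and $\chi(t)=\Theta^{-1}e^{-t/\Theta}\mathbf 1_{t\ge0}$. There is a smooth, positive, decreasing function $b$ on $[0,\infty)$, extended by zero, with

$$
b(0)\le C/h_0,\qquad\int b\le C\ln^2N,\qquad\int tb(t)\,dt\le C\Theta\ln^2N,
$$

such that for all $u,v\in L^2(\mathbb R;\mathbb R^p)$ and $w=u-v$,

$$
\langle u,b*w\rangle-\langle b*v,w\rangle\ge(\ln N)^2\|\chi*w\|_{L^2}^2-\pi^2\|v\|_{L^2}^2.\tag{11}
$$

*Proof.* Take

$$
b(t)=\frac2{h_0}\int_0^1\operatorname{arcosh}(1/r)\,e^{-(r+1/N)t/h_0}\,dr.
$$

Its Fourier transform is $B(s)$ at $s=1/N+\mathrm ih_0\omega$, where

$$
B(s)=\int_0^1\frac{2\operatorname{arcosh}(1/r)}{r+s}\,dr=2\int_0^{\pi/2}\frac{\ln(1+s^{-1}\cos\psi)}{\cos\psi}\,d\psi.
$$

The second form follows by integrating by parts and setting $r=\cos\psi$. For $1/s=\cos\gamma$ with $0<\gamma<\pi/2$, its derivative in $\gamma$ is $-2\gamma$, and it vanishes as $\gamma\to\pi/2$. Analytic continuation gives

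$$
B(s)=\pi^2/4+(a+\mathrm i\gamma)^2\quad\text{when}\quad1/s=\cosh(a+\mathrm i\gamma),\quad|\gamma|<\pi/2.
$$

Every $s$ with positive real part has this form. In particular, $\int b=B(1/N)\le C\ln^2N$. The other two bounds on $b$ follow from its definition.

The product formulas for $\cos$ and $\cosh$ show that $1-4\gamma^2/\pi^2\ge\cos\gamma$, and that $(a^2+\pi^2/4)/\cosh a$ decreases with $|a|$. Also $|\sinh a|\le1/|s|\le N$ and $\cosh a\cos\gamma=\operatorname{Re}(1/s)=N|\widehat\chi|^2$. Hence

$$
\begin{aligned}
\operatorname{Re}B-\frac{(\operatorname{Im}B)^2}{\pi^2}
&=\Big(a^2+\frac{\pi^2}4\Big)\Big(1-\frac{4\gamma^2}{\pi^2}\Big)\\
&\ge\frac{\operatorname{arsinh}^2N+\pi^2/4}{\sqrt{1+N^{-2}}}\,|\widehat\chi|^2\ \ge\ (\ln N)^2|\widehat\chi|^2.
\end{aligned}
$$

In the Fourier domain, the real part of the integrand on the left of (11) is at least

$$
\operatorname{Re}B\,|\widehat w|^2-2|\operatorname{Im}B||\widehat v||\widehat w|
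\ge\Big(\operatorname{Re}B-\frac{(\operatorname{Im}B)^2}{\pi^2}\Big)|\widehat w|^2-\pi^2|\widehat v|^2.
$$

Plancherel's theorem completes the proof. ∎

## III. Convergence Analysis for Splitting Methods

**Theorem 1.** Let $n\ge2$, and fix a splitting method that is exact or not reciprocal. There is $c_0>0$, depending only on the method, such that for all $L,\Delta,\alpha>0$ and $0<\delta\le\Delta/(8L)$,

$$
R_K(\alpha)\ge(\pi-o(1))\,\frac{\min\{L,\sqrt{c_0\Delta/\alpha}\}}{\ln K}\qquad(K\to\infty).
$$

The $o(1)$ term is uniform in $L,\Delta,\alpha,\delta$. The bound is witnessed by polyhedral functions in dimension $O(\ln^7K)$, for which $F$ attains its minimum and the first $K$ iterations are uniquely determined.

*Proof.* By decreasing $L$, it suffices to treat $\alpha\le c_0\Delta/L^2$. We first work with $\alpha=1$ and $x^0=0$, and rescale at the end.

A *block* consists of vectors $q_j^k$ in a real Hilbert space and numbers $\varphi_j^k$, for $0\le k<K$. It generates points $x^k,y_j^k$ through (2), and slacks

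$$
D_j(k,l)=\varphi_j^l-\varphi_j^k-\langle q_j^k,y_j^l-y_j^k\rangle.
$$

Slacks add under orthogonal sums of blocks, with the values added. They scale by $t^2$ when vectors are scaled by $t$ and values by $t^2$. If all slacks are nonnegative, the convex functions

$$
\phi_j(y)=\max_{k<K}\{\varphi_j^k+\langle q_j^k,y-y_j^k\rangle\}\tag{12}
$$

satisfy $\phi_j(y_j^k)=\varphi_j^k$ and $q_j^k\in\partial\phi_j(y_j^k)$. The block is then a run of the method. We combine four blocks, writing $h=|k-l|$ and $k\wedge l=\min(k,l)$.

*Step 1: a start-up block.* This one-dimensional block absorbs the initial transient. Let $a_j=2$ for $j\le n$ and $a_j=1$ otherwise. For $\beta\in[\sqrt\varrho,1)$ and an integer $k_1\ge1$, set

$$
\vartheta_k=\min\{1,\beta^{k-k_1+1}\},\qquad q_j^k=a_j\vartheta_k\qquad(k\ge0).
$$

Then $w^k=\vartheta_k$. With $\vartheta_{-1}=0$,

$$
y_j^k-y_j^{k+1}=\vartheta_k+\sum_{r=0}^{k+1}(E(r)a)_j(\vartheta_{k+1-r}-\vartheta_{k-r}).
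$$

For $r\le k$, the difference in the sum has modulus at most $(1-\beta)\beta^{-r}\vartheta_k$. Since $\vartheta_k\ge\varrho^{k/2}$, the whole sum has modulus at most $C(1-\beta+\varrho^{k/2})\vartheta_k$, uniformly in $\beta$ and $k_1$.

Fix $\beta$ close to $1$. Then $y_j^k-y_j^{k+1}\ge\vartheta_k/2$ for all $k\ge k_0$, where $k_0$ does not depend on $k_1$. The earlier increments are bounded. We can therefore fix $k_1>k_0$ such that $y_j^{k_1-1}\le y_j^k$ for all $k<k_1$ and all $j$.

Let $\psi_j'$ interpolate the points $(y_j^k,q_j^k)$, $k\ge k_1-1$, linearly, and be constant outside their range. Its primitive $\psi_j$, normalized by $\psi_j(0)=0$, is convex. Put $\varphi_j^k=\psi_j(y_j^k)$. All vectors and values are bounded, and all slacks are nonnegative.

If $k\ne l$ and $\max(k,l)\ge k_1$, put $r=\max(k\wedge l,k_1-1)$. The segment $[y_j^{r+1},y_j^r]$ lies between $y_j^k$ and $y_j^l$. Integrating over this segment gives

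$$
D_j(k,l)\ge\tfrac12(q_j^r-q_j^{r+1})(y_j^r-y_j^{r+1})\ge\tfrac{1-\beta}4\vartheta_{k\wedge l}^2\ge c\varrho^{k\wedge l}.\tag{13}
$$

*Step 2: an oscillating block.* Take $\Omega$ and $q(\omega)$ from Lemma 3, and regard $L^2(\Omega;\mathbb C^m)$ as a real Hilbert space. Put $q_j^k=0$ for $k<k_1$ and $q_j^k(\omega)=e^{\mathrm i\omega(k-k_1)}q_j(\omega)$ afterwards. All values are zero. By (2) and (7), for $k\ge k_1$,

$$
y_j^k(\omega)=e^{\mathrm i\omega(k-k_1)}y_j(\omega)+\frac{\sum_l\sigma_lq_l(\omega)}{e^{\mathrm i\omega}-1}+O(\varrho^k).
$$

For distinct $k,l\ge k_1$, this gives

$$
D_j(k,l)\ge\int_\Omega\Pi_j(\omega,q(\omega))(1-\cos\omega h)\,d\omega-C\varrho^{k\wedge l}\ge c-C\varrho^{k\wedge l}.\tag{14}
$$

Indeed, $\Pi_j$ is bounded away from zero on $\Omega$, while $\int_\Omega(1-\cos\omega h)\,d\omega$ is positive for each $h\ge1$ and tends to $|\Omega|$.

All vectors in this block are bounded. So the final bound in (14) also holds for $l<k_1\le k$, after increasing $C$. For $k<k_1$ the slack is zero.

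*Step 3: an ascending block.* Using Lemma 4, set

$$
q_i^k=u_{k-k_1},\qquad q_{n+i}^k=v_{k-k_1},\qquad\varphi_i^k=\kappa^2(k-k_1)_+,\qquad\varphi_{n+i}^k=0.
$$

For $k<k_1$, the slack is $\varphi_j^l\ge0$.

Let $k\ge k_1$ and $l\ne k$. With $x$ in place of $y_j$, the slack would be at least $\frac12J^{-3/2}h-C$ by property 3. For $l<k_1$, this uses $x^l=x^{k_1}$ and $\varphi_j^l=\varphi_j^{k_1}$. Property 2 and the summability of $E$ give

$$
\|(y_j^l-x^l)-(y_j^k-x^k)\|\le C\sqrt{\ln(2h)}.
$$

Hence, for large $K$,

$$
D_j(k,l)\ge\tfrac12J^{-3/2}h-C\sqrt{J\ln(2h)}\ge J^{-2}h-C\sqrt{J\ln J}.\tag{15}
$$

The last step is immediate for $h\le J^3$. For $J^3<h<K$, use $\sqrt{J\ln(2h)}\le CJ\le CJ^{-2}h$.

*Step 4: a linear block.* In one more dimension, put $q_i^k=\kappa$, $q_{n+i}^k=0$ and $\varphi_j^k=q_j^ky_j^k$. All slacks vanish. The values $\varphi_i^k=-\kappa^2k+O(1)$ cancel the rise in Step 3.

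*Step 5: assembly.* Scale the vectors of Step 2 by $\sqrt M$, where $M=C_1\sqrt{J\ln J}$, and those of Step 1 by $\sqrt{C_2M}$. Scale their values accordingly, and take the orthogonal sum of all four blocks. For sufficiently large constants $C_1,C_2$, inequalities (13)–(15) give:

- $D_j(k,l)\ge J^{-2}h$ if $k\ge k_1$;
- $D_j(k,l)>0$ if $k<k_1\le l$;
- $D_j(k,l)\ge0$ and $q_j^k=q_j^l$ if $k,l<k_1$.

Moreover, $|\varphi_j^k|\le CM$ and $\|q_j^k\|^2\le J/\pi^2+CM$.

We reduce the dimension with the Johnson–Lindenstrauss lemma [27]. For any $N$ vectors and $\epsilon\in(0,1)$, it provides a linear map into dimension $O(\epsilon^{-2}\ln N)$ that changes each of their inner products $\langle a,b\rangle$ by at most $\epsilon\|a\|\|b\|$.

Apply it to the components of $q_j^k$ and $y_j^l-y_j^k$ from Steps 2 and 3. Their norms are at most $C\sqrt J$ and $C\sqrt J\,h$, respectively. With $\epsilon=cJ^{-3}$, slacks with $k\ge k_1$ remain at least $J^{-2}h/2$, and the others are unchanged. Linearity preserves (2), and the dimension becomes $O(J^7)$. All $q_j^k$ now have norm at most some $B_K=(1+o(1))\sqrt J/\pi$.

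*Step 6: rescaling and truncation.* With $t=L/B_K$, multiply subgradients by $t$, points by $\alpha t$, and values by $\alpha t^2$. Formula (12) defines $L$-Lipschitz convex functions and a run with step size $\alpha$. Every affine piece active at $y_j^k$ has slope $q_j^k$, so the run is unique.

In the coordinate of Step 4, every subgradient of $f_i$ equals

$$
t\kappa=(\pi+o(1))L/J,
$$

and every subgradient of $g_i$ equals zero. By (3), also $|\phi_j(x^k)|\le C_3\alpha L^2$ for a constant $C_3$.

Set $c_0=1/(10C_3)$, and replace each $f_i$ by $\max\{f_i,g_i-\Delta/2\}$. This function is convex, polyhedral and $L$-Lipschitz. Within distance $\delta$ of any $x^k$, the original functions satisfy

$$
|f_i-g_i|\le2C_3\alpha L^2+2L\delta\le\Delta/5+\Delta/4<\Delta/2.
$$

Taking $C_3$ large enough gives the same strict bound at every $y_j^k$. Thus the replacement changes neither the run nor any subgradient within distance $\delta$ of an $x^k$.

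The new objective satisfies $F(x^0)\le\Delta/2$ and $F\ge-\Delta/2$. It attains the latter value far along the negative direction of the coordinate in Step 4. Assumption 1 therefore holds, while $\mathcal C_\delta(x^k)\ge t\kappa$ for every $k<K$. ∎

Near all these iterates, $F$ decreases with slope $t\kappa$ in one fixed direction. The same lower bound therefore holds for Clarke and Goldstein stationarity within radius $\delta$.

**Theorem 2.** Fix any splitting method and $L,\Delta,\delta>0$. With $\alpha=\Delta\ln^3K/(L^2K)$,

$$
R_K(\alpha)\le(\pi+o(1))\frac{L}{\ln K}\qquad(K\to\infty).
$$

*Proof.* On $[0,K)$, define $u(t)=\frac1n\sum_iq_i^{\lfloor t\rfloor}$ and $v(t)=\frac1n\sum_iq_{n+i}^{\lfloor t\rfloor}$, and extend both by zero. Put $w=u-v$ and $x(t)=x^0-\alpha\int_{-\infty}^tw$.

By (3) and Lemma 1, $u(t),v(t)$ are $C\alpha L^2$-subgradients of $f,g$ at $x(t)$ for $t\in[0,K)$. For $0\le s<s+h<K$, adding the two subgradient inequalities gives

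$$
\alpha\Big\langle u(s+h)-v(s),\int_s^{s+h}w\Big\rangle\le F(x(s))-F(x(s+h))+C\alpha L^2.
$$

For other $s$, the inner product and the difference of values vanish outside a set of measure at most $2h$. On that set, both terms are $O(\alpha L^2h)$. Also,

$$
\int_{\mathbb R}\big(F(x(s))-F(x(s+h))\big)\,ds=h\big(F(x^0)-F(x^K)\big)\le h\Delta.
$$

Integrating in $s$ therefore yields, for every $h>0$,

$$
\int_0^h\!\int_{\mathbb R}\big(\langle u(t),w(t-r)\rangle-\langle v(t),w(t+r)\rangle\big)\,dt\,dr\le\frac{h\Delta}\alpha+CL^2(K+h^2).\tag{16}
$$

Use Lemma 5 with $h_0=J$ and $N=K/J^9$, so that $\Theta=K/J^8$ and $\ln N\sim J$. Multiply (16) by $-b'(h)\ge0$ and integrate over $h>0$. The left side becomes the left side of (11). With $\bar w=\chi*w$, we obtain

$$
\frac1K\|\bar w\|_{L^2}^2\le\frac{\pi^2L^2}{\ln^2N}+C\Big(\frac\Delta{\alpha K}+\frac{L^2}{J^3}+\frac{L^2\Theta}K\Big)=(\pi^2+o(1))\frac{L^2}{J^2}.
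$$

Let $T=\lceil K/J^6\rceil$. By averaging and the Cauchy–Schwarz inequality, some integer $0\le k\le K-T$ satisfies $T^{-1}\int_k^{k+T}\|\bar w\|\le(\pi+o(1))L/J$. Since $w=\bar w+\Theta\bar w'$ almost everywhere and $\|\bar w(t)\|\le2L$,

$$
\Big\|\frac1T\sum_{l=k}^{k+T-1}w^l\Big\|\le(\pi+o(1))\frac LJ+\frac{4L\Theta}T.
$$

Apply Lemma 1 to this window, with $x=x^k$ and $\rho=C\alpha LT$. Both $4L\Theta/T$ and $4L\rho/\delta$ are $o(L/J)$, which proves the claim. ∎

The step size in Theorem 2 is below $c_0\Delta/L^2$ for large $K$. The two theorems therefore determine the complexity.

**Corollary 1.** Let $n\ge2$, fix a splitting method that is exact or not reciprocal, and fix $L,\Delta>0$ and $0<\delta\le\Delta/(8L)$. As $\varepsilon\downarrow0$, the least $K$ for which some $\alpha\in(0,c_0\Delta/L^2]$ gives $R_K(\alpha)\le\varepsilon$ is

$$
K=\exp\big((\pi+o(1))L/\varepsilon\big).
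$$

In particular, this holds for consensus ADMM and PG-EXTRA as defined in Section II-A.

## IV. Comparison with DDC-Mixing

The experiments in [1] compare accurate consensus with a single mixing step. At a fixed ratio $\alpha/\mu$, the worst case is decided by the symmetry of the weights.

**Theorem 3.** Fix a mixing matrix $P$ and $\theta\in(0,1]$, and consider method (4).

1. If $P=P^\top$, then for all $\alpha,\delta>0$ and $K\ge2$,
$$
R_K(\alpha)\le C\Big(\sqrt{\frac{\Delta+\alpha L^2}{\alpha K}}+\frac{\alpha L^2}\delta\Big).
$$
Thus, as $\varepsilon\downarrow0$, the choice $\alpha=c\delta\varepsilon/L^2$ gives residual at most $\varepsilon$ in $O(L^2\Delta/(\delta\varepsilon^3))$ iterations.
2. If $P\ne P^\top$, the method is not reciprocal, so Theorem 1 and Corollary 1 apply.

*Proof.* For part 1, stack the local iterates into $X^k$. Set

$$
\mathbf F(X)=\sum_iF_{i,\mu}(x_i),\qquad\Psi(X)=\tfrac12\|X\|^2-\alpha\mathbf F(X).
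$$

Each envelope is convex with a $1/\mu$-Lipschitz gradient, and $\alpha\le\mu$. Hence $\Psi$ is convex with a $2$-Lipschitz gradient, and its conjugate $\Psi^*$ is $1/2$-strongly convex. With $Z^k=\nabla\Psi(X^k)$, the iteration reads $X^{k+1}=PZ^k$. Define

$$
\Phi(Z,Z')=\Psi^*(Z)+\Psi^*(Z')-\langle Z,PZ'\rangle.
$$

The point $Z^{k+1}$ minimizes $\Phi(\cdot,Z^k)$. Since $P$ is symmetric, so is $\Phi$. The average of the rows of $Z^k$ is $x^{k+1}$. Therefore, for $k\ge1$,

$$
\Phi(Z^k,Z^{k-1})-\Phi(Z^{k+1},Z^k)\ge\tfrac14\|Z^{k+1}-Z^{k-1}\|^2\ge\tfrac{n\alpha^2}4\|w^k+w^{k+1}\|^2.\tag{17}
$$

Lipschitz continuity of $\mathbf F$ gives

$$
\Psi^*(Z)=\tfrac12\|Z\|^2+\sup_X\{\alpha\mathbf F(X)-\tfrac12\|X-Z\|^2\}=\tfrac12\|Z\|^2+\alpha\mathbf F(Z)+O(\alpha^2L^2).
$$

By (5), all rows of $Z^k$ and $Z^{k-1}$ are within $C\alpha L$ of $x^k$. The form $\frac12\|Z\|^2+\frac12\|Z'\|^2-\langle Z,PZ'\rangle$ is unchanged by a common translation of all rows. Also $|F_{i,\mu}-(f_i-g_i)|\le\mu L^2/2$. Consequently

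$$
\Phi(Z^k,Z^{k-1})=2n\alpha F(x^k)+O(\alpha^2L^2).
$$

Summing (17) gives $\sum_{k=1}^{K-1}\|w^k+w^{k+1}\|^2\le8\Delta/\alpha+CL^2$. Apply Lemma 1 at the smallest term, with $I=\{k,k+1\}$ and $\rho=C\alpha L$. This proves part 1.

For part 2, write $\tilde a_i=a_i-a_{n+i}$. By (5),

$$
a^\top\operatorname{diag}(\sigma)\widehat E(1)a'=\frac1\theta\sum_j\sigma_ja_ja_j'+\frac1n\tilde a^\top Y\tilde a',
$$

where $Y=\sum_{r\ge1}(P^r-P_\infty)=(I-P+P_\infty)^{-1}-I$. As $a$ ranges over $\sigma^\perp$, the vector $\tilde a$ ranges over $\mathbf 1^\perp$. Since $Y\mathbf 1=Y^\top\mathbf 1=0$, the form is symmetric on $\sigma^\perp$ exactly when $Y=Y^\top$. This is equivalent to $P=P^\top$. ∎

For $n=1$, method (4) is exact and satisfies part 1. The hypothesis $n\ge2$ in Theorem 1 is therefore necessary.

## V. Conclusion

For two or more agents and bounded constant step sizes, no splitting method in Definition 4 is both exact on convex problems and polynomial on nonsmooth DC problems. Below a fixed step-size threshold, every exact method has complexity $\exp((\pi+o(1))L/\varepsilon)$. The Moreau envelope method of [1] accepts a bias and is polynomial under symmetric mixing. At a fixed ratio $\alpha/\mu$, every nonsymmetric mixing matrix brings the exponential cost back.

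These are asymptotic worst-case results, and their lower-order terms depend on the method. They do not cover varying step sizes, several evaluations of one function per iteration, or further coefficients tuned to $\varepsilon$. The lower bound also weakens for step sizes that grow as $\varepsilon$ decreases, as Theorem 1 quantifies.
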